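# The Communication Cost of Computing Partitioned Local Depths in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triplet algorithm for partitioned local depths (PaLD) finds the closest pair in every triplet of points twice, once in each of two passes. We ask whether the second comparison can be dropped, and at what cost. After a small change to the way local foci are counted, one pass suffices for distinct distances. We then determine, up to constant factors, the tradeoff between repeated comparisons and communication over all reorderings of the modified algorithm. In our model the order may depend on the input at no charge, a stored comparison outcome takes one word, and the cache holds $M$ words, where $\log^4 n\le M\le c_0n^2$. Two comparisons per triplet allow $\Theta(n^3/\sqrt M)$ words moved. With one comparison per triplet, the optimum is $\Theta(n^3\log M/\sqrt M+n^{8/3})$ in the worst case and, with high probability, $\Theta(n^3\log M/\sqrt M+n^{5/2})$ for independent uniform distances. In both settings, repeating a constant fraction of the comparisons is necessary for $O(n^3/\sqrt M)$ communication, and any constant fraction is enough.

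## 1 Introduction.

Partitioned local depth (PaLD) [3] converts the pairwise distances among $n$ points into a cohesion matrix that describes community structure. Devarakonda and Ballard [9] gave blocked algorithms for this computation that move $O(n^3/\sqrt M)$ words through a cache of size $M$, matching the three-nested-loops lower bound. Their triplet algorithm is designed to avoid redundant comparisons, yet it compares every triplet twice. They attribute the need for two passes to the dependence of cohesion on local focus sizes. The goal of this paper is to decide whether the repetition is necessary.

Section 3 shows that the dependences do not force it. If we count the points *outside* each local focus and order the triplets according to the data, the two passes fuse into one. More generally, we consider schedules that average at most $1+\rho$ comparisons per triplet. A schedule may also store an outcome instead of recomputing it.

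Section 4 shows that the repetition is nevertheless necessary for optimal communication. Theorem 4.1 gives matching bounds for every $0\le\rho\le1$, assuming distinct distances and $\log^4n\le M\le c_0n^2$ for a small constant $c_0$. At the two ends of the tradeoff, the words moved have the following orders.

| Comparisons per triplet | Uniform random distances | Worst case |
|---|---|---|
| $1+\rho$, any fixed $\rho>0$ | $n^3/\sqrt M$ | $n^3/\sqrt M$ |
| $1$ | $n^3\log M/\sqrt M+n^{5/2}$ | $n^3\log M/\sqrt M+n^{8/3}$ |

Fusion therefore costs at least a logarithmic factor, even on random inputs. It also creates a floor that does not fall as the cache grows. When the cache holds a small constant fraction of the input, two passes move $O(n^2)$ words, while one pass can require $\Omega(n^{8/3})$.

The reason is that fusion forces each point to finish its pairs in nearly sorted order. Different points sort their neighbors differently, so a block of data in cache contains little work that is ready to run. Our main tool is a weighted triangle count that measures this effect at all scales at once. Section 5 applies the bounds to determine how many distinct distance values are needed to preserve most triplet outcomes.

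The lower bounds concern reorderings of a fixed set of operations. They do not cover methods that obtain cohesion by different arithmetic. We do not charge for finding or following a schedule. This strengthens the lower bounds, but it means that the upper bounds establish tightness in the model and are not claims about running time.

## 2 Background.

Let $D$ be a symmetric distance matrix whose $\binom n2$ distances are distinct, and let $N=\binom n3$. Each triplet has one *closest pair* and two *far pairs*. Cohesion depends only on these outcomes [15]. The local focus of $xy$ consists of the points within distance $d_{xy}$ of $x$ or $y$. A third point lies outside it exactly when $xy$ is the closest pair of the resulting triplet. The focus size is therefore

$$u_{xy}=n-\#\{\text{triplets with closest pair }xy\}.\tag{2.1}$$

The subtracted count is the *in-sway* of Darling, Grilliette and Logan [7] for complete rankings. Omitting the normalization $1/(n-1)$, the cohesion for $x\ne z$ is

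$$c_{xz}=\sum_{y:\ xz\text{ is closest in }\{x,y,z\}}1/u_{xy}.$$

The diagonal entries $c_{xx}=\sum_{y\ne x}1/u_{xy}$ cost $O(n^2)$, and we ignore them. Baron et al. [2] reduce the number of comparison-oracle calls by first sorting each row, but their exact algorithm then compares ranks in two cubic passes.

We use the two-level memory model of Hong and Kung [12] and the segment method developed in [12, 13, 1]. Recomputation does not asymptotically reduce communication for classical or Strassen matrix multiplication [12, 4]. De Stefani and Gupta [8] showed that it does for certain dynamic programs with large caches. Theirs is the closest earlier result we know, and it contrasts unrestricted recomputation with none. We instead charge for each recomputation, in a computation whose dependences are set by the data. A normalization that forces an extra pass also occurs in attention, where both recomputation and pass reduction have been studied [6, 16].

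We use the Diaconis–Graham inequality [10]: if two rankings $r,r'$ of a set order $I$ pairs differently, then $\sum_v|r(v)-r'(v)|\le2I$. Logarithms are natural, and "with high probability" means with probability tending to $1$ as $n\to\infty$.

## 3 Fused Algorithm Design.

### 3.1 Schedules.

Initialize every $u_{xy}$ to $n$ and every $c_{xy}$ to $0$. A triplet $t=\{x,y,z\}$ with closest pair $xz$ has three operations.

- **Compare**$(t)$ reads the three distances and produces a one-word outcome naming the closest pair.
- **Count**$(t)$ reads the outcome and decrements $u_{xz}$.
- **Update**$(t)$ reads the outcome, adds $1/u_{xy}$ to $c_{xz}$, and adds $1/u_{yz}$ to $c_{zx}$.

These are the operations of [9, Algorithm 2], except that Count there increments the two far pairs. Proposition 4.2 shows why the change is needed.

A *schedule* for $D$ is a sequence of these operations and of word transfers between an unbounded slow memory and a fast memory of $M$ words. The input starts in slow memory, and all operands must be in fast memory. Each Count and Update is executed once. An Update must follow every Count that modifies either of its two focus sizes. Outcomes may be kept in fast memory, written to slow memory, or recomputed.

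A schedule has *redundancy* $\rho$ if it executes at most $(1+\rho)N$ Compare operations. We write $W(D,M,\rho)$ for the fewest words moved by such a schedule.

One pass is always legal. Visit the triplets in decreasing order of closest distance, and execute the three operations of each triplet together. A far pair of $t$ is longer than the closest pair of $t$, so by (2.1) its focus size is final when $t$ is reached. To obtain locality, we next make this order coarser.

### 3.2 Layering Algorithm.

A *layering* is a partition of the pairs into layers $1,\dots,q$. Let $\mathrm{close}(t)$ be the layer of the closest pair of $t$, and let $\mathrm{far}(t)$ be the larger of the layers of its far pairs. We call $t$ *regular* if $\mathrm{far}(t)<\mathrm{close}(t)$. Algorithm 1 produces few layers and few irregular triplets by repeatedly removing mutual farthest neighbors.

**Algorithm 1.** Layering.
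```
Input: D and an integer a ≥ 1
1  G ← complete graph on the points
2  while at least a points have degree ≥ a in G
3      each point marks its a longest edges in G (all, if it has fewer)
4      remove the edges marked at both ends; they form the next layer
5  the remaining edges form the last layer
```

### 3.3 Layered Triplet Algorithm.

Algorithm 2 fuses the regular triplets, using the recursion familiar from triangular solves. To *sweep* a set of triplets is to visit each of them once, in a blocked order given in Section 4.2.

**Algorithm 2.** Layered Triplet Algorithm.
```
Input: D and a layering with q layers
1  sweep the irregular triplets: Compare, Count
2  Solve(1, q)
3  sweep the irregular triplets: recover the outcome, Update

Solve(i, i'):
4  if i = i' then return
5  j ← ⌊(i + i')/2⌋
6  Solve(i, j)
7  sweep the triplets with i ≤ far(t) ≤ j < close(t) ≤ i':
       Compare, Count, Update
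8  Solve(j + 1, i')
```

Line 3 recovers an outcome either by a second Compare or by reading a copy written in line 1.

Each regular triplet $t$ is swept in exactly one call, whose midpoint $j(t)$ satisfies $\mathrm{far}(t)\le j(t)<\mathrm{close}(t)$. The sweeps occur in increasing order of midpoint. If the closest pair of a regular triplet $t'$ is a far pair of $t$, then $j(t')<\mathrm{close}(t')\le\mathrm{far}(t)\le j(t)$. Irregular triplets are counted first and updated last. Hence the schedule is legal for any order within the sweeps.

## 4 Sequential Algorithm Analysis.

A *uniform* matrix has independent distances drawn uniformly from $[0,1]$. Adding $1$ to distances in $[0,1]$ produces a metric with the same outcomes, so the lower bounds below also hold for metrics. We interpret $1/0$ as $\infty$.

**Theorem 4.1.** *There is a constant $c_0>0$ such that the following hold for all sufficiently large $n$, all $\log^4n\le M\le c_0n^2$ and all $0\le\rho\le1$, with absolute implied constants.*

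*(a) With $\kappa=\min\{1/\rho,\sqrt M,n^{1/3}\}$,*
$$\max_D W(D,M,\rho)=\Theta\!\left(\frac{n^3}{\sqrt M}\log(2\kappa)+\kappa^2n^2\right).$$

*(b) With $\kappa=\min\{1/\rho,\sqrt M,n^{1/2}\}$, a uniform matrix $D$ satisfies*
$$W(D,M,\rho)=\Theta\!\left(\frac{n^3}{\sqrt M}\log(2\kappa)+\kappa n^2\right)$$
*with high probability, simultaneously for all such $M$ and $\rho$.*

Setting $\rho=0$ gives the last row of the table in Section 1. In the proofs, $\varepsilon=10^{-5}$ and $K_0$ is a sufficiently large constant.

### 4.1 Communication Lower Bounds.

**Segments.** Consider a schedule with redundancy $\rho$ that moves $W$ words. Cut it after every $M$th transfer, obtaining segments $1,\dots,S$ with $W\ge M(S-1)$. Let $E_s$ be the set of pairs whose distance is in fast memory at some time during segment $s$. Then $|E_s|\le2M$.

A triplet is *fused in segment $s$* if it is compared only once and all three of its operations lie in $s$. Its three pairs then belong to $E_s$. A triplet that is not fused in any segment is *split*.

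At most $\rho N$ triplets are compared more than once. The outcome of any other split triplet must survive a segment boundary. At most $W$ outcomes are written to slow memory, and at most $M$ are in fast memory at each boundary. Thus

$$\#\{\text{split triplets}\}\le\rho N+2W.\tag{4.1}$$

Let $\phi(e)$ be the last segment in which a Count modifies $u_e$, or $0$ if there is none. If a triplet with closest pair $e$ and a far pair $f$ is fused in $s$, then

$$\phi(f)\le s\le\phi(e).\tag{4.2}$$

We first dispose of the original counting rule.

**Proposition 4.2.** *If Count instead increments the two far pairs, as in [9], then every schedule with redundancy $\rho$ has $W\ge\frac12\big((1-\rho)N-n^2\sqrt M\big)$.*

*Proof.* Under this rule, a triplet fused in $s$ both modifies and uses the focus sizes of its far pairs. Both far pairs therefore lie in $I_s=\{e:\phi(e)=s\}$. Let $A$ and $B$ be the adjacency matrices of $I_s$ and $E_s$. The number of such triplets is at most
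$$\tfrac12\operatorname{tr}(A^2B)\le\tfrac12\|A\|_F^2\|B\|_F\le2|I_s|\sqrt M.$$
The sets $I_s$ are disjoint, so at most $n^2\sqrt M$ triplets are fused. Now apply (4.1), whose proof does not depend on the counting rule. ∎

From now on, Count is as in Section 3.1.

**Hard inputs.** Let $m=\lfloor n/2\rfloor$, and fix disjoint sets $X=\{1,\dots,m\}$ and $V$ of $m$ points each. Part (b) uses a uniform matrix. Part (a) uses a *graded* matrix, obtained from a uniform one by the replacements
$$d_{xv}\leftarrow\frac{x+d_{xv}}{2m+2},\qquad d_{xx'}\leftarrow\frac{1+d_{xx'}}2\qquad(x\ne x'\in X,\ v\in V).$$
In a graded matrix, the closest pair of $\{x,x',v\}$ is $xv$ whenever $x<x'$.

For either matrix, let $r_x:V\to\{1,\dots,m\}$ rank $V$ by increasing distance from $x\in X$. Let $H$ be the set of pairs in $V$ at distance greater than $1/2$. The rankings are independent and uniform. Independently of them, $H$ is a random graph with edge probability $1/2$.

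Put $\ell=\lfloor m/4\rfloor$ and $V_x=\{v:r_x(v)\le\ell\}$. Appendix A shows that the following properties, and a further property (P6) stated below, hold with high probability. We fix a matrix that has all six.

- **(P1)** $d_{xv}<1/2$ for all $x\in X$ and $v\in V_x$.
- **(P2)** For every $x$ and every ranking of $V_x$, the set $I$ of pairs that it orders differently from $r_x$ satisfies $|I|\le4|I\cap H|+16m\log m$.
- **(P3)** For every $x$ and $1\le\gamma\le\ell/2$, at least a quarter of the pairs in $V_x$ with rank difference $\gamma$ lie in $H$. So do at least a quarter of the pairs within any $\sqrt m$ or more consecutively ranked points.
- **(P4)** Let $A\subseteq X$ and $B\subseteq V$ have at most $h$ points each, and for $x\in A$ let $J_x$ be an interval of at most $pm$ ranks. Then
$$\#\{(x,v)\in A\times B:r_x(v)\in J_x\}\le p|A||B|+2h^{3/2}\sqrt{\log m}.$$
- **(P5)** For all distinct $x,x'\in X$, at least $m/300$ points $v$ satisfy $3\ell/4<r_x(v)\le\ell$ and $r_{x'}(v)\le\ell/4$.

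A *wedge* is a triplet $(x;y,z)$ with $x\in X$, $y,z\in V_x$, $yz\in H$ and $r_x(z)<r_x(y)$. By (P1), its closest pair is $xz$. Its *gap* is $r_x(y)-r_x(z)$.

The next three lemmas assume that

$$K_0\le K\le\sqrt m,\quad g=m/K\text{ is an integer},\quad\text{and at most }\varepsilon m^2g\text{ triplets are split}.\tag{4.3}$$

**Progress at each point.** Let $r'_x$ rank $V_x$ by nonincreasing $\phi(xv)$, with ties broken by $r_x$. Define $\theta_x(s)=\#\{v\in V_x:\phi(xv)>s\}$. This count is nonincreasing in $s$, and $\phi(xv)>s$ exactly when $r'_x(v)\le\theta_x(s)$.

Call $(x,v)$ *displaced* if $|r_x(v)-r'_x(v)|>g$. Call a wedge $(x;y,z)$ *good* if it is fused and neither $(x,y)$ nor $(x,z)$ is displaced.

**Lemma 4.3.** *Under (4.3), at most $9\varepsilon m^2$ pairs are displaced. A good wedge $(x;y,z)$ fused in segment $s$ satisfies*
$$r_x(y)>\theta_x(s)-g,\qquad r_x(z)\le\theta_x(s-1)+g.\tag{4.4}$$

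*Proof.* Suppose $r_x(z)<r_x(y)$ but $r'_x(z)>r'_x(y)$. Then $\phi(xz)<\phi(xy)$, so if $yz\in H$, the wedge is split by (4.2). The Diaconis–Graham inequality and (P2) give
$$\sum_x\sum_{v\in V_x}|r_x(v)-r'_x(v)|\le8\varepsilon m^2g+32m^2\log m\le9\varepsilon m^2g,$$
since $g\ge\sqrt m$. This proves the first claim.

For a wedge fused in $s$, (4.2) gives $r'_x(y)>\theta_x(s)$ and $r'_x(z)\le\theta_x(s-1)$. For a good wedge, replacing $r'_x$ by $r_x$ changes each rank by at most $g$. ∎

**The logarithmic term.** We weight the wedges so that each dyadic range of gaps carries comparable weight. The total weight then gains a factor $\log K$, while the weight available to one segment does not.

**Lemma 4.4.** *Under (4.3), if $K\le M^{1/44}$ and $K\le m/\sqrt M$, then $W=\Omega(m^3\log K/\sqrt M)$ for both matrices.*

*Proof.* Give a wedge with gap $\gamma$ the weight $1/\max\{g,\gamma\}$. By (P3), the total weight is at least
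$$m\sum_{g\le\gamma\le\ell/2}\frac{\ell}{8\gamma}\ge\frac{m^2\log K}{40}.$$
We discard three kinds of wedges.

1. Split wedges have total weight at most $\varepsilon m^2$.
2. The wedges through one displaced pair weigh at most $2(1+\log K)$. Over all displaced pairs this is at most $18\varepsilon m^2(1+\log K)$.
3. We discard wedges at $x$ that are fused in a segment $s$ with $\theta_x(s-1)-\theta_x(s)>g$. Each $x$ has at most $K$ such segments. Each of them contains at most $2M$ wedges at $x$, one per pair $yz\in E_s$. The total weight is at most $2mKM/g=2K^2M\le2m^2$.

The remaining weight is at least $m^2\log K/50$. We claim that each segment contains weight $O(M^{3/2}/m)$ of it. This gives $S=\Omega(m^3\log K/M^{3/2})$, which proves the lemma because $W\ge M(S-1)$ and $m/\sqrt M\ge K_0$.

Fix a segment $s$ and write $\theta_x=\theta_x(s)$. Call a point *light* if its degree in $E_s$ is less than $\sqrt M/K$, and *heavy* otherwise. At most $2M^{3/2}/K$ triangles of $E_s$ contain a light point, and they weigh at most $2M^{3/2}/m$. It remains to consider wedges on the heavy points, of which there are at most $h=4K\sqrt M$.

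Define the *level* of $(x,v)\in X\times V$ as the least $i\ge0$ with $|r_x(v)-\theta_x|\le2^ig$. By (4.4) and the third discard, both ranks of a remaining wedge with gap $\gamma$ are within $2g+\gamma$ of $\theta_x$. If $(x,y)$ and $(x,z)$ have levels $i$ and $j$, the wedge therefore has weight at most

$$6\cdot2^{-\max\{i,j\}}/g.\tag{4.5}$$

Let $F_i$ be the set of level-$i$ pairs in $E_s$ with both ends heavy, and put $f_i=|F_i|$, so that $\sum_if_i\le2M$. Let $G_i$ be the set of all pairs in $X\times V$ of level at most $i$. At each $x$, the set $G_i$ is given by an interval of at most $p_im$ ranks, where $p_i=\min\{1,3\cdot2^i/K\}$. We identify sets with their indicator functions.

Let $T_{ij}$ count the remaining heavy wedges of this segment with levels $i,j$. We bound it by counting four-cycles, as in the theory of quasirandom graphs [5]. Cauchy–Schwarz over the at most $4M$ ordered pairs $(y,z)$ in $E_s$ gives
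$$T_{ij}^2\le4M\sum_{y,z}\Big(\sum_xF_i(x,y)F_j(x,z)\Big)^2\le4M\sum_{x,x',y,z}F_i(x,y)F_j(x',z)\,G_i(x',y)G_j(x,z).$$

Put $\Delta=2h^{3/2}\sqrt{\log m}$. For each of the at most $h^2$ heavy choices of $(x,z)$, apply (P4) with $A=\{x':(x',z)\in F_j\}$ and $B=\{y:(x,y)\in F_i\}$. This replaces $G_i(x',y)$ by $p_i$ in the last sum, with total error at most $h^2\Delta$. Fixing $(x',y)$ then replaces $G_j(x,z)$ by $p_j$ in the same way. Hence
$$T_{ij}^2\le4M\,(p_ip_jf_if_j+2h^2\Delta).$$

Take square roots, multiply by (4.5), and sum over $i,j$. Since $\sum_{i,j}2^{-\max\{i,j\}}=6$, the weight of the heavy wedges is
$$O\Big(\frac{\sqrt M}{m}\sum_{i,j}2^{-|i-j|/2}\sqrt{f_if_j}\Big)+O\Big(\frac{K^{11/4}M^{11/8}\log^{1/4}m}{m}\Big).$$
The first term is $O(M^{3/2}/m)$ because $2\sqrt{f_if_j}\le f_i+f_j$. So is the second, because $K^{11/4}\le M^{1/16}$ and $\log^{1/4}m\le M^{1/16}$. This proves the claim. ∎

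**The term independent of the cache.** We next show that wedges with small gaps force the schedule to read a constant fraction of $D$ many times.

Divide the ranks in $(\ell/3,2\ell/3]$ into intervals of $g$ consecutive ranks, dropping any remainder. A *cell* is a pair $(x,J)$, where $x\in X$ and $J$ is one of these intervals. It *contains* the points $v$ with $r_x(v)\in J$. The number $\Gamma$ of cells satisfies $mK/13\le\Gamma\le mK$. Our last property says that, however the cells are grouped, their pairs cannot concentrate on a small part of $D$.

- **(P6)** Let $K_0\le K\le\sqrt m$, let $k\in\{3m,6g\}$ satisfy $k\ge K^2$, and put $P=\lfloor\Gamma/(2k)\rfloor$. Let $\mathcal A_1,\dots,\mathcal A_P$ be sets of at most $2k$ cells each. Suppose that, for each cell, the indices of the sets containing it form an interval of at most four integers. Let $\mu_j(yz)$ count the cells of $\mathcal A_j$ that contain both $y$ and $z$. Then
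$$\sum_j\sum_{yz\subseteq V}\big(\mu_j(yz)-80k/K^2\big)_+\le Pkg^2/40.$$

**Lemma 4.5.** *Under (4.3), $W=\Omega(Km^2)$ for the uniform matrix. If also $K\le m^{1/3}$, then $W=\Omega(K^2m^2)$ for the graded matrix.*

*Proof.* A wedge $(x;y,z)$ belongs to a cell at $x$ if that cell contains $y$ and $z$. By (P3), each cell has at least $g^2/9$ wedges. Call a cell *rich* if at least $g^2/10$ of them are good. By (4.3) and Lemma 4.3, at most $10\varepsilon m^2g\le130\varepsilon\Gamma g^2$ wedges in cells fail to be good. Hence at most $11700\varepsilon\Gamma\le\Gamma/4$ cells fail to be rich.

For a rich cell $\alpha$, let $a_\alpha$ and $b_\alpha$ be the first and last segments in which one of its good wedges is fused. Say that $\alpha$ is *open at $s$* if $a_\alpha\le s<b_\alpha$. If $(x,J)$ is open at $s$, then (4.4) and the monotonicity of $\theta_x$ give

$$\min J-g\le\theta_x(s)<\max J+g.\tag{4.6}$$

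In particular, each $x$ has at most three cells open at any $s$.

*Step 1: few cells are open together.* We find at least $\Gamma/2$ rich cells of which at most $k$ are open at any $s$. For the uniform matrix, take all rich cells and $k=3m$.

For the graded matrix, we obtain $k=6g$. First discard every $x$ that has more than $m/1000$ displaced pairs. There are at most $9000\varepsilon m$ such points. Call two remaining points $x<x'$ *partners* if both have a cell open at some common $s$.

Given partners, (P5) provides at least $m/1000$ points $v$ that satisfy its rank conditions and are displaced at neither $x$ nor $x'$. As $K$ is large, (4.6) gives
$$r'_x(v)>3\ell/4-g\ge\theta_x(s),\qquad r'_{x'}(v)\le\ell/4+g\le\theta_{x'}(s).$$
Thus $\phi(xv)\le s<\phi(x'v)$. The closest pair of $\{x,x',v\}$ is $xv$, so this triplet is split by (4.2).

It follows from (4.3) that there are at most $1000\varepsilon mg$ pairs of partners. Discard the at most $2000\varepsilon m$ points with more than $g$ partners. In total, fewer than $m/4$ points have been discarded, and with them fewer than $\Gamma/4$ cells. At any $s$, at most $g+1$ surviving points have open cells. So at most $3(g+1)\le6g$ surviving cells are open.

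In both cases, the hypothesis on $K$ gives $k\ge K^2$.

*Step 2: division into epochs.* Sort the chosen cells by $a_\alpha$, and divide the first $Pk$ of them into $P$ consecutive groups of $k$. For $1\le j<P$, let $s_j$ be the largest $a_\alpha$ in group $j$. Put $s_0=1$ and $s_P=S$. Epoch $j$ consists of the segments $s_{j-1},\dots,s_j$. Let $B_j$ be the union of their sets $E_s$. Then
$$\sum_j|B_j|\le2M(S+P).$$

Let $\mathcal A_j$ consist of group $j$ and those cells of earlier groups that have $b_\alpha>s_{j-1}$. The latter are open at $s_{j-1}$, so $|\mathcal A_j|\le2k$. For each cell, the indices $j$ with $\alpha\in\mathcal A_j$ form an interval.

Suppose that a cell $\alpha$ in group $i$ has a good wedge $(x;y,z)$ fused in $s$. Take the least $j\ge i$ with $s\le s_j$. Then $s$ lies in epoch $j$, so $yz\in B_j$, and also $\alpha\in\mathcal A_j$.

Remove every cell that belongs to more than four of the sets $\mathcal A_j$. There are at most $2Pk$ memberships, so at least $Pk/2$ cells remain. Counting their good wedges and applying (P6) gives
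$$\frac{Pkg^2}{20}\le\sum_j\sum_{yz\in B_j}\mu_j(yz)\le\frac{80k}{K^2}\cdot2M(S+P)+\frac{Pkg^2}{40}.$$
Thus $M(S+P)\ge Pm^2/6400$. For small $c_0$, this implies $W\ge M(S-1)=\Omega(Pm^2)$. Finally, $P=\Omega(K)$ when $k=3m$, and $P=\Omega(K^2)$ when $k=6g$. ∎

*Proof of the lower bounds in Theorem 4.1.* Put $\beta=2$ for the graded matrix and $\beta=1$ for the uniform matrix. Then $\kappa^{\beta+1}\le n$ and $\rho\le1/\kappa$.

A graph with $2M$ edges has at most $(2M)^{3/2}$ triangles, so every schedule has $W=\Omega(n^3/\sqrt M)$. This settles bounded $\kappa$, and we assume that $\kappa$ is large. In each use of a lemma, we decrease $K$ by a factor of at most two to make $m/K$ an integer.

We first prove $W=\Omega(\kappa^\beta n^2)$. This is immediate if $W\ge n^3/\kappa$. Otherwise, (4.1) bounds the number of split triplets by $3n^3/\kappa$. Lemma 4.5 then applies with $K$ a small constant multiple of $\kappa$.

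It remains to prove $W=\Omega(n^3\log(2\kappa)/\sqrt M)$. If $\kappa^{1/22}>m/\sqrt M$, this expression is $O(\kappa n^2)$, and the previous paragraph suffices. If $W\ge n^3/\sqrt\kappa$, then $W\ge\sqrt\kappa\,n^3/\sqrt M$, which also suffices. Otherwise, at most $3n^3/\sqrt\kappa$ triplets are split, and Lemma 4.4 applies with $K=\kappa^{1/22}\le M^{1/44}$. ∎

**Remark.** If $w\le\sqrt M$ outcomes may share a word, then (4.1) becomes $\rho N+2wW$. The same proof, with the two case distinctions applied to $wW$, gives the lower bounds with $\kappa=\min\{1/\rho,\sqrt M/w,(n/w)^{1/(\beta+1)}\}$.

### 4.2 Cost Analysis.

**Lemma 4.6.** *For every $D$, Algorithm 1 produces at most $n^2/a^2+1$ layers and at most $3an^2$ irregular triplets.*

*Proof.* Consider one iteration. Let $\lambda_x$ be the length of the $a$th longest edge at $x$, or $-\infty$ if $x$ has degree less than $a$. The point $x$ marks exactly its edges of length at least $\lambda_x$.

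List the points in nonincreasing order of $\lambda_x$. For $i\le a$, the $i$th point marks $a$ edges, and at least $a-i+1$ of them lead to later points. Those later points mark them too. Each iteration therefore removes at least $a(a+1)/2$ edges, which bounds the number of layers.

Now let $t$ be irregular, with closest pair $e$ outside the last layer. Some far pair of $t$ is still present in the iteration that removes $e$. At that time, each end of $e$ has fewer than $a$ longer edges. Thus each $e$ accounts for fewer than $2a$ such triplets, giving at most $an^2$ in total. The last layer has at most $2an$ edges by the stopping rule, and they lie in at most $2an^2$ triplets. ∎

**Theorem 4.7.** *Let $M$ be as in Theorem 4.1. Given a layering with $q$ layers and $R$ irregular triplets, Algorithm 2 moves*
$$O\!\left(\frac{n^3}{\sqrt M}\log(2q)+qn^2\right)$$
*words and repeats $R$ comparisons. Alternatively, it repeats none and moves $2R$ additional words.*

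*Proof.* The *record* of a pair $xy$ consists of the four words $d_{xy},u_{xy},c_{xy},c_{yx}$. Suppose that every triplet in a sweep has at least two pairs in a set $F$. Label its points so that $xy,xz\in F$.

Divide the points into blocks of size $b=\lfloor\sqrt M/3\rfloor$. For each pair of blocks $\mathcal Y,\mathcal Z$, load the records of $\mathcal Y\times\mathcal Z$. Then, for each $x$ in turn, load the records in $F$ that join $x$ to $\mathcal Y\cup\mathcal Z$, visit the required triplets, and write these records back. Finally, write back the block.

The blocks cost $O(n^2)$ words in total, and each record in $F$ is streamed $O(n/b)$ times. The sweep therefore costs $O(|F|n/\sqrt M+n^2)$.

In lines 1 and 3, let $F$ contain all pairs. In line 7, let $F$ be the union of layers $i,\dots,i'$. The sets $F$ at one recursion depth are disjoint. There are $q-1$ sweeps in line 7, spread over $\lceil\log_2q\rceil$ depths. Summing gives the bound. Storing the irregular outcomes costs one write and one read each. ∎

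*Proof of the upper bounds in Theorem 4.1.* For part (a), run Algorithm 1 with $a=\lfloor n/(20\kappa)\rfloor$. This gives $q=O(\kappa^2)$ and $R\le N/\kappa$.

For part (b), divide $[0,1]$ into $q=\lceil7\kappa\rceil$ equal intervals, and use them as layers from longest to shortest. By Chernoff's inequality, with high probability every point has at most $2n/q$ pairs in each interval, simultaneously for all $q\le8\sqrt n$. An irregular triplet has two pairs in one interval, so $R\le n^3/q\le N/\kappa$.

In both cases $q=O(\kappa^\beta)$, and we apply Theorem 4.7. If $\kappa=1/\rho$, recompute the irregular outcomes, which keeps the redundancy within $\rho$. Otherwise, store them at a cost of $O(n^3/\kappa)$. This cost is $O(n^3/\sqrt M)$ if $\kappa=\sqrt M$, and $O(\kappa^\beta n^2)$ if $\kappa^{\beta+1}=n$. ∎

## 5 Quantization Application.

A layering is also a low-precision substitute for the distance matrix. Say that a symmetric matrix $D'$ *preserves* a triplet if the closest pair under $D$ is the unique closest pair under $D'$. We do not require $D'$ to be a monotone function of $D$.

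**Corollary 5.1.** *Let $n$ be sufficiently large and let $n^{-1/3}\le\rho\le1$. For every $D$, some $D'$ with $O(\rho^{-2})$ distinct values preserves all but $\rho N$ triplets. For some metric $D$, every such $D'$ has $\Omega(\rho^{-2})$ distinct values.*

*Proof.* List the $q$ distinct values of $D'$ in decreasing order. They define a layering whose regular triplets are exactly the preserved ones, and every layering arises in this way. The upper bound follows from Lemma 4.6 with $a=\lfloor\rho n/20\rfloor$.

For the lower bound, take the graded metric and $M=\lfloor c_0n^2\rfloor$. Theorem 4.7 gives $W(D,M,\rho)=O(qn^2)$. The lower bound in Theorem 4.1(a) gives $W(D,M,\rho)=\Omega(\rho^{-2}n^2)$. ∎

In this range, $2\log_2(1/\rho)\pm O(1)$ bits per distance are therefore necessary and sufficient in the worst case, independently of $n$.

## 6 Conclusion.

With distinct distances and complement counting, the two passes of the PaLD triplet algorithm can be fused. In the scheduling model of Section 3, and for $\log^4n\le M\le c_0n^2$, we have determined the resulting communication cost at every level of redundancy, on both worst-case and uniform inputs. Complete fusion costs at least a factor $\Omega(\log M)$, and it costs a factor $\Theta(n^{2/3})$ for the largest caches in the worst case. Repeating any fixed fraction of the comparisons removes both penalties.

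## References

[1] G. Ballard, E. Carson, J. Demmel, M. Hoemmen, N. Knight and O. Schwartz, *Communication lower bounds and optimal algorithms for numerical linear algebra*, Acta Numerica, 23 (2014).

[2] J. D. Baron, R. W. R. Darling, J. L. Davis and R. Pettit, *Partitioned K-nearest neighbor local depth for scalable comparison-based learning*, arXiv:2108.08864.

[3] K. S. Berenhaut, K. E. Moore and R. L. Melvin, *A social perspective on perceived distances reveals deep community structure*, PNAS, 119 (2022).

[4] G. Bilardi and L. De Stefani, *The I/O complexity of Strassen's matrix multiplication with recomputation*, arXiv:1605.02224.

[5] F. R. K. Chung, R. L. Graham and R. M. Wilson, *Quasi-random graphs*, Combinatorica, 9 (1989).

[6] T. Dao, D. Y. Fu, S. Ermon, A. Rudra and C. Ré, *FlashAttention: Fast and memory-efficient exact attention with IO-awareness*, NeurIPS, 2022.

[7] R. W. R. Darling, W. Grilliette and A. Logan, *Rank-based linkage I: Triplet comparisons and oriented simplicial complexes*, arXiv:2302.02200.

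[8] L. De Stefani and V. Gupta, *On the I/O complexity of the CYK algorithm and of a family of related DP algorithms*, arXiv:2410.20337.

[9] A. Devarakonda and G. Ballard, *Sequential and shared-memory parallel algorithms for partitioned local depths*, arXiv:2307.16652.

[10] P. Diaconis and R. L. Graham, *Spearman's footrule as a measure of disarray*, J. Roy. Statist. Soc. B, 39 (1977).

[11] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963).

[12] J.-W. Hong and H. T. Kung, *I/O complexity: The red-blue pebble game*, STOC, 1981.

[13] D. Irony, S. Toledo and A. Tiskin, *Communication lower bounds for distributed-memory matrix multiplication*, J. Parallel Distrib. Comput., 64 (2004).

[14] C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, 1989.

[15] K. E. Moore, *Mathematical foundations of data cohesion*, arXiv:2308.02546.

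[16] N. Nayak, X. Wu, T. O. Odemuyiwa, M. Pellauer, J. S. Emer and C. W. Fletcher, *FuseMax: Leveraging extended Einsums to optimize attention accelerator design*, arXiv:2406.10491.

## A Properties of the Random Inputs.

We use Hoeffding's inequality [11]: a sum of $b$ independent indicators deviates from its mean by $\tau$ in a given direction with probability at most $e^{-2\tau^2/b}$. By his comparison of sampling with and without replacement, the same bound holds for a sum of independent hypergeometric variables with $b$ draws in total.

**(P1), (P3) and (P5).** Property (P1) holds by construction for the graded matrix. For the uniform matrix, the number of $v$ with $d_{xv}<1/2$ is binomial with mean $m/2$, and we need it to be at least $\ell$. Each set of pairs in (P3) has size $\Omega(m)$ and is independent of $H$. The count in (P5) is hypergeometric with mean $(1+o(1))m/256$. These are polynomially many events, each failing with probability $e^{-\Omega(m)}$.

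**(P2).** For a fixed set $I$, the probability that $|I\cap H|<|I|/4$ is at most $e^{-|I|/8}$. This is at most $m^{-2m}$ when $|I|\ge16m\log m$, and smaller sets satisfy (P2) trivially. There are at most $m\cdot m!$ choices of a point and a ranking.

**(P4).** We may take $h$ to be a positive integer. For fixed $A$, $B$ and intervals, the count is a sum of independent hypergeometric variables, with at most $h^2$ draws and mean at most $p|A||B|$. It exceeds its mean by $2h^{3/2}\sqrt{\log m}$ with probability at most $m^{-8h}$. There are at most $(m+1)^{4h}$ choices of sets and intervals. The resulting sum over $h\ge1$ tends to zero.

**(P6).** Fix $g$, $k$ and the sets $\mathcal A_j$. A cell is specified by a point and an interval of ranks, so this choice does not involve the random rankings. Let $\Phi$ be the double sum in (P6), and put $\nu=2k/K^2\ge1$.

A given cell contains two given points with probability at most $1/K^2$. Cells at the same $x$ are disjoint, so $\mu_j(yz)$ is a sum of independent indicators, one for each $x$. Its mean is at most $\nu$, and its second moment is at most $\nu+\nu^2\le2\nu^2$. Applying $(\mu-\lambda)_+\le\mu^2/(4\lambda)$ with $\lambda=40\nu$ gives
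$$\mathbb E\,\Phi\le P\cdot\frac{m^2}2\cdot\frac{2\nu^2}{160\nu}=\frac{Pkg^2}{80}.$$

Exchanging two points in one ranking affects at most two cells. Each of these cells gains and loses fewer than $g$ pairs and belongs to at most four sets $\mathcal A_j$. The exchange therefore changes $\Phi$ by at most $8g$.

Reveal the $m^2$ ranks one at a time. Any two choices of the next rank can be coupled by a single exchange, so the Doob martingale of $\Phi$ has increments of absolute value at most $8g$. Azuma's inequality (see [14]) gives
$$\Pr\big[\Phi>Pkg^2/40\big]\le\exp\!\Big(-\frac{(Pkg^2/80)^2}{2m^2(8g)^2}\Big)=e^{-\Omega(m^2)},$$
where we used $Pk\ge\Gamma/4\ge mK/52$.

Each cell selects an interval of at most four indices, or none. Hence there are at most $(4P+1)^\Gamma=e^{O(m^{3/2}\log m)}$ choices of the sets $\mathcal A_j$. A union bound over these choices, and over $g$ and $k$, proves (P6). ∎
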